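\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\cost}{\operatorname{cost}}
\begin{document}

\title{Worst-Case Error Exponents of Distributed Hypothesis Testing for Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Distributed Hypothesis Testing (DHT) on finite alphabets, where a decision is made from a rate-$R$ description of a source $\bX$ and from side information $\bY$. Adamou, Dupraz, and Matsumoto gave an achievable Type-II error exponent for general sources in terms of mutual information and divergence rates. We determine how far such a guarantee can be improved. For every i.i.d.\ null hypothesis with full support and every $d>0$, the smallest optimal exponent among alternatives with the same marginals and divergence rate $d$ is $d\min\{1,R/R_c\}$, where $R_c=\min\{H(X),H(X|Y)+d\}$. A single stationary and ergodic alternative attains this value at all rates, with a strong converse, and block-i.i.d.\ and hidden Markov alternatives come arbitrarily close to it. We also characterize the finite rate-exponent functions $\theta(R)$ of stationary and ergodic sources. They are exactly the nonnegative nondecreasing functions such that $\theta(R)/R$ is nonincreasing and $\theta$ is constant beyond $\log|\cX|$. In particular, they need not be concave.
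\end{abstract}

\section{Introduction}
When a remote sensor reports to a decision center over a link of limited rate, the rate restricts the reliability of the decision. Distributed hypothesis testing (DHT) is the basic model of this situation~\cite{AC,Han87}. An encoder describes a source $\bX$ at rate $R$, and a decoder which observes $\bY$ chooses between a null hypothesis $H_0$ and an alternative $H_1$ on their joint law. Performance is measured by the best Type-II error exponent $\theta(R)$ compatible with a vanishing Type-I error.

For i.i.d.\ sources, achievable exponents come from quantization~\cite{AC,Han87} and binning~\cite{SHA,Katz}, with later refinements in~\cite{Watanabe,KW}. Matching converses are known under structural assumptions, notably for testing against independence~\cite{AC}, against conditional independence~\cite{RW}, and against dependence~\cite{WW}.

For general sources, Adamou, Dupraz, and Matsumoto~\cite{ADM} analyzed a quantize-and-binning scheme with information-spectrum tools~\cite{HanBook}. Their exponent is the minimum of a binning term and a decision term, and it depends on $H_1$ through a single divergence. However, it comes without a converse. Since better binning exponents exist for many i.i.d.\ pairs~\cite{SHA,Watanabe,KW}, one may ask whether the binning term is needed at all. One may also ask which functions $\theta(R)$ can arise once memory is allowed.

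In this paper, we answer both questions for finite alphabets. We first sharpen the bound of~\cite{ADM} by standard means. Our main contribution is the matching converse. For every i.i.d.\ null with full support and every positive divergence rate, we construct (i)~block-i.i.d.\ and hidden Markov alternatives for which the sharpened bound is arbitrarily close to optimal, and (ii)~a stationary and ergodic alternative for which it is exactly optimal at all rates. The second construction also yields (iii)~a complete description of the finite rate-exponent functions of stationary and ergodic sources.

The closest earlier converses are those of~\cite{RW} and~\cite{WW}. Tightness of the sharpened bound can be deduced from~\cite{RW} for special nulls, such as erasure models, but only when the divergence is at most $I(X;Y)$. The general i.i.d.\ converse of~\cite[Theorem~5]{WW} equals the centralized exponent as soon as $R\ge H(X|Y)$, whereas our sources need a larger rate. Truncation, which is part of our optimal scheme, was shown in~\cite{GCT} to be best among linear codes for some binary problems. Our converses hold for all codes.

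Two of our tools are borrowed. We hide hash values of $\bX$ in the data by means of randomness extractors~\cite{Vadhan}. Telling such a value from a random string is a familiar hard problem in one-way communication~\cite{GKKRW}, and a related problem was applied to independence testing in~\cite{AMN}. To handle coding across blocks, we adapt the sequential coupling of Wu and Watanabe~\cite{WW}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results. Sections~\ref{sec:ach} to~\ref{sec:erg} contain the proofs, and Section~\ref{sec:ex} gives examples.

\section{Problem statement}\label{sec:problem}
We write $\ii{1}{n}=\{1,\dots,n\}$ and $X_W=(X_t)_{t\in W}$. Logarithms are natural, and $\|\cdot\|$ is the total variation distance, with values in $[0,1]$.

\subsection{General Sources}
The alphabets $\cX$ and $\cY$ are finite, with at least two letters each. A general source is any random sequence $(X_t,Y_t)_{t\ge1}$. Its law is $P$ under $H_0$ and $Q$ under $H_1$, and $P^n,Q^n$ are the laws of the first $n$ pairs $(\bX^n,\bY^n)$. As in~\cite{ADM}, we always require that the law of the process $\bX$ and the law of the process $\bY$ be the same under both hypotheses.

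We say that the \emph{divergence rate} is $d$ if $\frac1n\log(P^n/Q^n)$ tends to $d$ in $P$-probability and $\frac1nD(P^n\|Q^n)\to d$. Stationarity and ergodicity do not guarantee that this rate exists~\cite{Shields}, so we verify it in each construction.

\subsection{Distributed Hypothesis Testing}
\begin{Definition}
A code sequence of rate $R$ consists of encoders $f^{(n)}:\cX^n\to\mathcal{M}_n$ and decoders $g^{(n)}:\mathcal{M}_n\times\cY^n\to\{H_0,H_1\}$ with $\limsup\frac1n\log|\mathcal{M}_n|\le R$. Its Type-I error $\alpha_n$ is the probability of deciding $H_1$ under $P$. Its Type-II error $\beta_n$ is the probability of deciding $H_0$ under $Q$.
\end{Definition}
\begin{Definition}
For $R>0$, $\theta(R)$ is the supremum of $\liminf\frac1n\log\frac1{\beta_n}$ over code sequences of rate $R$ with $\alpha_n\to0$. Likewise, $\theta^+(R)$ is the supremum of $\limsup\frac1n\log\frac1{\beta_n}$ over those with $\limsup\alpha_n<1$.
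\end{Definition}

The equality $\theta=\theta^+$ is the strong converse. Clearly, $\theta$ is nondecreasing, and it is constant for $R\ge\log|\cX|$. Applying a code to the first $\lfloor\lambda n\rfloor$ samples only, which we call truncation, gives
\begin{equation}\label{eq:trunc}
\theta(\lambda R)\ge\lambda\,\theta(R),\qquad 0<\lambda\le1 .
\end{equation}

\section{Main results: Error exponents}\label{sec:main}
\subsection{Definitions}
An auxiliary source $\bU$ is given by channels $P_{\bU^n|\bX^n}$ with finite output sets, applied to $\bX^n$ under both hypotheses. With limits in probability~\cite{HanBook} taken under $H_0$, let
\begin{align*}
\overline I(\bX;\bU)&=\text{p-}\limsup\tfrac1n\log\big(P_{\bU^n|\bX^n}/P_{\bU^n}\big),\\
\underline I(\bU;\bY)&=\text{p-}\liminf\tfrac1n\log\big(P_{\bU^n|\bY^n}/P_{\bU^n}\big),\\
\underline D(P_{\bU\bY}\|Q_{\bU\bY})&=\text{p-}\liminf\tfrac1n\log\big(P_{\bU^n\bY^n}/Q_{\bU^n\bY^n}\big).
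\end{align*}
Put $a=\overline I(\bX;\bU)$ and $b=\underline I(\bU;\bY)$, so that $0\le b\le a\le\log|\cX|$. The exponent of~\cite[Theorem~1]{ADM} is
\begin{equation}\label{eq:ADM}
\min\big\{R-a+b,\ \underline D(P_{\bU\bY}\|Q_{\bU\bY})-a+\underline I(\bX;\bU)\big\}.
\end{equation}
With the convention $R/0=\infty$, we define
\begin{equation}\label{eq:Psi}
\Psi(a,b,d;R)=d\,\min\Big\{1,\frac{R}{\min\{a,\,a-b+d\}}\Big\}.
\end{equation}

\subsection{Achievable error exponent for general sources}
\begin{Proposition}\label{prop:ach}
For general sources, any auxiliary source $\bU$, and any finite $d$ with $0<d\le\underline D(P_{\bU\bY}\|Q_{\bU\bY})$, we have $\theta(R)\ge\Psi(a,b,d;R)$ for all $R>0$.
\end{Proposition}

Since $\Psi\ge\min\{R-a+b,d\}$, this bound is at least~\eqref{eq:ADM}. For i.i.d.\ sources it is a combination of known facts on quantization~\cite{AC}, binning~\cite{Katz}, and time sharing~\cite{HK}. It serves here as the benchmark for the converses.

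\subsection{Worst-case error exponent}
In the next two theorems, $P$ is i.i.d.\ with $P_{XY}(x,y)>0$ for all $(x,y)$. We write
\[
H=H(X),\qquad h=H(X|Y)>0,\qquad I=H-h .
\]
The choice $\bU=\bX$ shows that $\theta(R)\ge\Psi(H,I,d;R)$ for every alternative with divergence rate at least $d$.

\begin{theorem}\label{th:block}
Let $P$ be i.i.d.\ with full support, and let $d,\epsilon>0$. There is an alternative $Q$ with the same marginals and divergence rate in $[d,d+\epsilon]$ such that
\[
\theta(R)\le\Psi(H,I,d;R)+\epsilon\qquad\text{for all }R>0 .
\]
One may take $Q$ to be block-i.i.d. One may also take it to be a stationary and ergodic finite-state hidden Markov source.
\end{theorem}

\begin{theorem}\label{th:erg}
Let $P$ be i.i.d.\ with full support. Let $c\in[0,I]$, and let $\omega:(0,1]\to[0,\infty)$ be nondecreasing with $\omega(s)/s$ nonincreasing. Assume that $c=I$ or $\omega\equiv0$. There is a stationary and ergodic alternative $Q$ with the same marginals and divergence rate $c+\omega(1)$ such that, for all $R>0$,
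\begin{equation}\label{eq:exact}
\theta(R)=\theta^+(R)=cs+\omega(s),\quad s=\min\Big\{1,\frac{R}{h+c}\Big\}.
\end{equation}
\end{theorem}

Take $c=\min\{d,I\}$ and $\omega(s)=(d-c)s$ in Theorem~\ref{th:erg}. Together with Proposition~\ref{prop:ach}, this gives
\begin{equation}\label{eq:minimax}
\min_Q\theta(R)=d\,\min\Big\{1,\frac{R}{\min\{H,\,h+d\}}\Big\},
\end{equation}
where $Q$ ranges over all alternatives with the same marginals and divergence rate $d>0$. The same $Q$ attains the minimum at all rates.

Every pair $0\le b<a$ equals $(I,H)$ for some $P_{XY}$ with full support: take $H(X)=a$, and let $Y$ equal $X$ with a suitable probability and be an independent copy otherwise. Hence, when $b<a$, no larger function of $(a,b,d,R)$ can replace $\Psi$ in Proposition~\ref{prop:ach}. Moreover, when $d\le I$, the bound~\eqref{eq:ADM} with $\bU=\bX$ reaches $d$ at rate $h+d$, and for the worst alternative no code reaches $d$ at a smaller rate. In this sense the binning term is unavoidable.

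\subsection{All error exponents of stationary and ergodic sources}
\begin{corollary}\label{cor:all}
A function $\psi:(0,\infty)\to[0,\infty)$ is the function $\theta$ of some stationary and ergodic pair $(P,Q)$ on $\cX\times\cY$ if and only if $\psi$ is nondecreasing, $\psi(R)/R$ is nonincreasing, and $\psi$ is constant on $[\log|\cX|,\infty)$.
\end{corollary}

Necessity follows from~\eqref{eq:trunc} and the remark preceding it. For sufficiency, apply Theorem~\ref{th:erg} with $P_{XY}$ uniform, $c=I=0$, and $\omega(s)=\psi(s\log|\cX|)$.

\section{Proof of Proposition~\ref{prop:ach}}\label{sec:ach}
\subsection{Coding scheme}
Fix $\delta\in(0,d)$. Under $H_0$, each of the sets
\begin{align*}
T_n^{(1)}&=\{(x,u):P_{\bU^n|\bX^n}(u|x)\le e^{n(a+\delta)}P_{\bU^n}(u)\},\\
T_n^{(2)}&=\{(u,y):P_{\bU^n|\bY^n}(u|y)\ge e^{n(b-\delta)}P_{\bU^n}(u)\},\\
T_n^{(3)}&=\{(u,y):P_{\bU^n\bY^n}(u,y)\ge e^{n(d-\delta)}Q_{\bU^n\bY^n}(u,y)\}
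\end{align*}
has probability tending to one.

\textit{Codebook:} Draw $M_1=\lceil e^{n(a+2\delta)}\rceil$ independent words $u_i$ from $P_{\bU^n}$. Assign their indices independently and uniformly to $\lceil e^{nr}\rceil$ bins, where $r=a-b+d+2\delta$.

\textit{Encoder:} We use rejection sampling, as in~\cite{HJMR}. Given $x$, let $w_x$ be the conditional probability of $T_n^{(1)}$. With probability $1-w_x$, the encoder gives up. Otherwise it scans the codebook, keeps $u_i$ with probability
\[
e^{-n(a+\delta)}\frac{P_{\bU^n|\bX^n}(u_i|x)}{P_{\bU^n}(u_i)}\mathbf 1\{(x,u_i)\in T_n^{(1)}\},
\]
and selects the first word kept, giving up if there is none. It sends the index of this word if $d\ge b$, and its bin otherwise. The rate is $R_c+2\delta$, with $R_c=\min\{a,a-b+d\}$.

\textit{Decoder:} It decides $H_0$ if the encoder did not give up and some $u_i$ compatible with the message satisfies $(u_i,y)\in T_n^{(2)}\cap T_n^{(3)}$.

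\subsection{Error probability analysis}
We first average over all the random choices. Given $x$, the selected word equals $u$ with probability
\[
\big[1-(1-w_xe^{-n(a+\delta)})^{M_1}\big]P_{\bU^n|\bX^n}(u|x)
\]
if $(x,u)\in T_n^{(1)}$, and zero otherwise. Its joint law with $\bY^n$ is therefore bounded by $P_{\bU^n\bY^n}$ under $H_0$ and by $Q_{\bU^n\bY^n}$ under $H_1$.

\textit{Type-I error:} The encoder gives up with probability at most $1-w_x+w_x\exp(-w_xe^{n\delta})\le1-w_x+e^{-n\delta}$. Hence $\alpha_n\to0$.

\textit{Type-II error:} The selected word is accepted with probability at most $e^{-n(d-\delta)}$. Each $u_i$ is independent of $\bY^n$, so $(u_i,\bY^n)\in T_n^{(2)}$ with probability at most $e^{-n(b-\delta)}$. The bins are independent of everything else, and therefore
\[
\beta_n\le e^{-n(d-\delta)}+M_1e^{-nr}e^{-n(b-\delta)}\le3e^{-n(d-\delta)}.
\]
By Markov's inequality, some deterministic code has both errors at most three times their averages. Thus $\theta(R_c+2\delta)\ge d-\delta$. We conclude by monotonicity and~\eqref{eq:trunc}, letting $\delta\to0$.

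\section{Proof of Theorem~\ref{th:block}}\label{sec:block}
We first explain how to write a bit into a pair $(X_t,Y_t)$ without changing its marginals. Choose $x_0\ne x_1$ and $y_0\ne y_1$. Add a real number $z$ to $P_{XY}$ at $(x_0,y_0)$ and $(x_1,y_1)$, and subtract it at $(x_0,y_1)$ and $(x_1,y_0)$. The two extreme feasible values of $z$ give laws $\pi_0,\pi_1$ with marginals $P_X,P_Y$. Each has a zero entry, and
\begin{equation}\label{eq:mix}
P_{XY}=\nu(0)\pi_0+\nu(1)\pi_1
\end{equation}
for some law $\nu$ on $\{0,1\}$. Let $p=\min P_{XY}>0$ and $\Pi=P_XP_Y$.

The next lemma is the usual existence proof for extractors~\cite[Chapter~6]{Vadhan}, with a biased target law. We call $F(Z,S)$ a \emph{tag} and $S$ its \emph{seed}.

\begin{lemma}\label{lem:ext}
Let $\mathcal Z$ be a finite set, $\ell\ge1$, $\eta\in(0,1]$, and $J=\lceil\eta^{-2}(1+\log|\mathcal Z|)\rceil$. There is a map $F:\mathcal Z\times\ii1J\to\{0,1\}^\ell$ such that, for every law $\rho$ on $\mathcal Z$, if $Z\sim\rho$ and $S$ is uniform and independent of $Z$, then
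\[
\|P_{F(Z,S)}-\nu^\ell\|\le\eta+\Prob\big(\rho(Z)>\eta2^{-\ell}\big).
\]
\end{lemma}
\begin{IEEEproof}
Draw the values of $F$ independently from $\nu^\ell$. Fix $\mathcal S\subset\mathcal Z$ of size $2^\ell$ and $\mathcal B\subset\{0,1\}^\ell$. By Hoeffding's inequality, the fraction of $\mathcal S\times\ii1J$ mapped into $\mathcal B$ exceeds $\nu^\ell(\mathcal B)+\eta$ with probability at most $\exp(-2\eta^22^\ell J)$. There are at most $(2|\mathcal Z|)^{2^\ell}$ pairs $(\mathcal S,\mathcal B)$, so some $F$ avoids all these events. For this $F$, the distance is at most $\eta$ whenever $\max\rho\le2^{-\ell}$, because such a law is a mixture of uniform laws on sets of size $2^\ell$.

For general $\rho$, consider $\{z:\rho(z)\le\eta2^{-\ell}\}$. If its probability is less than $\eta$, the claim is trivial. Otherwise, apply the previous case to $\rho$ conditioned on this set.
\end{IEEEproof}

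We also use the following fact, which holds because $\Lambda^-\le e^{-\Lambda}$:
\begin{equation}\label{eq:neg}
\E e^{-\Lambda}\le1\ \Longrightarrow\ \E\Lambda^-\le1 .
\end{equation}

\subsection{Source construction}
We construct alternatives indexed by $k$, with divergence rate $d+o_k(1)$ and $\theta\le\Psi(H,I,d;\cdot)+o_k(1)$ uniformly in $R$. The theorem follows by applying this to a slightly larger $d$, since $\Psi(H,I,d;R)$ is continuous in $d$ uniformly in $R$.

Let $c=\min\{d,I\}$, $\ell=\lceil\sqrt k\rceil$, and $\eta=1/k$. Take $F$ from Lemma~\ref{lem:ext} with $\mathcal Z=\cX^k$, so that $J=O(k^3)$. A block consists of $k$ data pairs $(x,y)$ followed by $\ell$ tag pairs $(x',y')$. Define
\begin{align*}
\Gamma(y'|x,x')&=\frac1J\sum_{s=1}^J\prod_{t=1}^\ell\pi_{F(x,s)_t}(y'_t|x'_t),\\
\Gamma_0(y'|x')&=\prod_{t=1}^\ell P_{Y|X}(y'_t|x'_t).
\end{align*}
Under $H_1$, the blocks are i.i.d.\ with law
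\begin{multline}\label{eq:Qk}
Q_k=\frac{P_X^\ell(x')}{C}\Big[P_{XY}^k(x,y)\big(\Gamma+e^{-kd}\Gamma_0\big)\\
+\Pi^k(x,y)\big(\Gamma+e^{-k(d-c)}\Gamma_0\big)\Big],
\end{multline}
where $C\in[2,4]$ normalizes. In each of the four components, both marginal sequences are i.i.d.\ with laws $P_X$ and $P_Y$.

Let $D_k=D(P_{XY}^{k+\ell}\|Q_k)$. The second component gives $D_k\le kd+\log4$. Under $H_0$, we have $\Gamma>0$ with probability at most $J(1-p)^\ell\to0$. For fixed $\delta>0$, we also have $\Pi^k/P^k_{XY}\le e^{-k(I-\delta)}$ with probability tending to one. As $c\le I$, it follows that $Q_k/P_{XY}^{k+\ell}\le e^{-k(d-\delta)}$ with probability tending to one. By~\eqref{eq:neg}, the divergence rate $D_k/(k+\ell)$ tends to $d$.

\subsection{Converse}
Consider $m$ blocks. In this subsection, $X_i,Y_i,X_i',Y_i'$ denote the four parts of block $i$. We allow an unnormalized second argument in $D(\cdot\|\cdot)$.

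\begin{lemma}\label{lem:sum}
Let $V$ be a finite-valued random variable which determines $X_1',\dots,X_m'$, and let $\rho_i$ be the conditional law of $X_i$ given $(V,X^{i-1})$. For $\kappa\ge0$, define the measure
\[
G_v(y')=\E\Big[\prod_{i=1}^m\big(\Gamma+e^{-\kappa}\Gamma_0\big)(y_i'|X_i,X_i')\,\Big|\,V=v\Big].
\]
With $\Gamma_0^m=\prod_i\Gamma_0(\cdot|X_i')$, we have
\[
\E D(\Gamma_0^m\|G_V)\le m+\kappa\sum_{i=1}^m\Big[\eta+\Prob\big(\rho_i(X_i)>\eta2^{-\ell}\big)\Big].
\]
\end{lemma}
\begin{IEEEproof}
Fix $(v,x^{i-1})$ and omit $x_i'$ from the notation. Let $\bar\Gamma=\sum_x\rho_i(x)\Gamma(\cdot|x)$ and $\Delta_i=\|\bar\Gamma-\Gamma_0\|$. By~\eqref{eq:mix} and Lemma~\ref{lem:ext}, $\E\Delta_i$ is at most the $i$th bracket above.

If $\Delta_i=0$, put $K_i=\Gamma$. Otherwise, let $g=\min\{1,\Gamma_0/\bar\Gamma\}$ and $u(x)=1-\sum_{y'}g(y')\Gamma(y'|x)$, and define the channel
\[
K_i(y'|x)=g(y')\Gamma(y'|x)+u(x)\frac{(\Gamma_0-\bar\Gamma)^+(y')}{\Delta_i}.
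\]
Since $\sum_x\rho_i(x)u(x)=\Delta_i$, this channel maps $\rho_i$ to $\Gamma_0$. Its first term is at most $\Gamma$ and its second is at most $\Gamma_0/\Delta_i$. The log-sum inequality thus gives
\begin{align}
\sum_x\rho_i(x)D\big(K_i\|\Gamma+e^{-\kappa}\Gamma_0\big)&\le\Delta_i\Big(\kappa+\log\frac1{\Delta_i}\Big)\notag\\
&\le\kappa\Delta_i+1.\label{eq:onestep}
\end{align}
The last bound also holds when $\Delta_i=0$.

Given $(V,X^m)$, draw $\tilde Y_i\sim K_i(\cdot|X_i)$ independently for each $i$. Conditionally on $(V,X^{i-1},\tilde Y^{i-1})$, the block $X_i$ still has law $\rho_i$, so $\tilde Y_i$ has law $\Gamma_0$. Hence $\tilde Y^m$ has law $\Gamma_0^m$ given $V$. By the log-sum inequality applied to the sum over $x^m$, $\E D(\Gamma_0^m\|G_V)$ is at most the sum over $i$ of the expected left side of~\eqref{eq:onestep}.
\end{IEEEproof}

Take any code on $m$ blocks, with message $M$. Give the decoder $V_0=(M,X_1',\dots,X_m')$, and put $V_1=(V_0,Y^m)$. Let $\mathcal D$ be the divergence between the laws of $(V_1,Y_1',\dots,Y_m')$ under $H_0$ and $H_1$. All entropies and expectations below are taken under $H_0$, where this law is $P(v_1)\Gamma_0^m$.

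Keeping only the first line of~\eqref{eq:Qk} in every block shows that the law under $H_1$ is at least $4^{-m}P(v_1)G_{v_1}$, with $\kappa=kd$. Keeping only the second line shows that it is at least $4^{-m}P(v_0)P(y^m)G_{v_0}$, with $\kappa=k(d-c)$. Therefore
\begin{align}
\mathcal D&\le m\log4+\E D(\Gamma_0^m\|G_{V_1}),\label{eq:D1}\\
\mathcal D&\le m\log4+I(V_0;Y^m)+\E D(\Gamma_0^m\|G_{V_0}).\label{eq:D2}
\end{align}
Put $r_0=H(V_0)/(mk)$ and $r_1=H(V_0|Y^m)/(mk)$. Both are at most $2\log|\cX|$.

For $V=V_1$, let $\Lambda_i=\log[\rho_i(X_i)/P^k_{X|Y}(X_i|Y_i)]$. Then $\sum_i\E\Lambda_i=I(X^m;V_0|Y^m)\le mkr_1$, and~\eqref{eq:neg} gives $\sum_i\E\Lambda_i^+\le mkr_1+m$. With probability $1-o_k(1)$, we have $P^k_{X|Y}(X_i|Y_i)\le e^{-kh+k^{2/3}}$. In that case, $\rho_i(X_i)>\eta2^{-\ell}$ forces $\Lambda_i\ge k(h-o_k(1))$. Markov's inequality yields
\[
\frac1m\sum_i\Prob\big(\rho_i(X_i)>\eta2^{-\ell}\big)\le\frac{r_1}h+o_k(1),
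\]
uniformly in $m$ and in the code. For $V=V_0$, the same argument with $P_X^k$ in place of $P^k_{X|Y}$ gives the bound $r_0/H+o_k(1)$. Lemma~\ref{lem:sum} and \eqref{eq:D1}--\eqref{eq:D2} now give
\begin{equation}\label{eq:tradeoff}
\frac{\mathcal D}{mk}\le\min\Big\{\frac{dr_1}h,\ r_0-r_1+\frac{(d-c)r_0}H\Big\}+o_k(1).
\end{equation}
This minimum is at most $dr_0/(h+c)$. Indeed, use the first term if $r_1\le hr_0/(h+c)$, and otherwise use the second term together with $H\ge h+c$.

For a code of length $n$, take $m=\lceil n/(k+\ell)\rceil$. Then $\limsup_nr_0\le[(k+\ell)R+\ell\log|\cX|]/k$, and data processing gives $(1-\alpha_n)\log(1/\beta_n)\le\mathcal D+\log2$. Thus $\theta(R)\le dR/(h+c)+o_k(1)$, uniformly for $R\le h+c$. For larger $R$, we use $\mathcal D\le mD_k$. Since $h+c=\min\{H,h+d\}$, the block-i.i.d.\ case is proved.

Finally, shift the blocks by an offset that is uniform modulo $k+\ell$. The content of the current block and the position within it form a stationary irreducible finite Markov chain, so the new source is stationary, ergodic, and hidden Markov. Its Type-II error is at least $1/(k+\ell)$ times that of offset zero, so the converse is preserved. For each offset, the normalized log-likelihood ratio is bounded and tends $P$-almost surely to $D_k/(k+\ell)$. The same then holds for the finite mixture. This proves Theorem~\ref{th:block}.

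\section{Proof of Theorem~\ref{th:erg}}\label{sec:erg}
The alternative will carry tags of past segments of $\bX$ at all scales. Rare events, called masks, suppress the tags of all segments up to a given length. The probabilities of the masks set the exponent. Put $d=c+\omega(1)$, and note that the assumptions make $\omega$ continuous on $(0,1]$.

\subsection{Source construction}
\textit{Slots:} Let the \emph{phase} $\Phi$ be a Haar-distributed $2$-adic integer, so that $\Phi\bmod2^j$ is uniform for every $j$. The \emph{level} of $t\in\mathbb Z$ is the largest $j$ such that $2^j$ divides $t+\Phi$. Almost surely, all levels are finite.

Let $N_j=2^{4j+1}$. A \emph{$j$-cell} is an interval of $N_j$ integers whose first element $t$ satisfies $N_j\mid t+\Phi$. It contains $2^{3j}$ times of level $j$, which form a progression of step $2^{j+1}$. Cut this progression into $2^{2j}$ \emph{slots} of $2^j$ successive terms, labeled in a fixed order by $(k,l)\in\ii0{2^j-1}\times\ii1{2^j}$. The \emph{span} of slot $(k,l)$ is the union of $l$ consecutive $j$-cells which precede the cell of the slot and are separated from it by exactly $k$ other $j$-cells.

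Each time $t$ belongs to exactly one slot. The length $w(t)$ of its span lies between $2^{4j+1}$ and $2^{5j+1}$, where $j$ is the level of $t$. Hence, for every phase,
\begin{equation}\label{eq:sparse}
|\{t\in\ii1n:w(t)>A\}|\le n(2/A)^{1/5}+1 .
\end{equation}

\textit{Tags:} Let $(X_t)_{t\in\mathbb Z}$ be i.i.d.\ with law $P_X$. For each $(j,l)$, fix a map $F$ from Lemma~\ref{lem:ext} with $\mathcal Z=\cX^{lN_j}$, $\ell=2^j$, and $\eta=2^{-30j}$. It has $O(2^{65j})$ seeds. A slot with span $W$ receives the tag $F(X_W,S)$, with independent seeds for different slots. This assigns a bit $B_t$ to every time $t$.

\textit{Masks:} A mask $\mathsf m$ consists of an interval of $L\ge1$ integers, a threshold $A\in\ii1L$, and a kind, which is one of two labels $P$ and $\Pi$. Its cost is
\[
\cost(\mathsf m)=L\,\omega(A/L)+cA\,\mathbf 1\{\mathsf m\text{ has kind }P\}.
\]
Independently of everything else, each mask is \emph{active} with probability $q(\mathsf m)=L^{-5}e^{-\cost(\mathsf m)}$. Note that
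\begin{equation}\label{eq:count}
\sum_{\mathsf m\text{ meets }\ii1n}L^{-5}=\sum_{L\ge1}2L(n+L-1)L^{-5}\le3n ,
\end{equation}
so almost surely only finitely many active masks meet a given finite interval.

\textit{Side information:} Let $A_P(t)$ and $A_\Pi(t)$ be the largest thresholds of the active masks of each kind which cover $t$, or zero if there are none. If $w(t)$ exceeds both, we say that $t$ is \emph{tagged} and put $\mu_t=\pi_{B_t}$. Otherwise, put $\mu_t=P_{XY}$ if $A_P(t)\ge A_\Pi(t)$, and $\mu_t=\Pi$ if not. Draw $Y_t\sim\mu_t(\cdot|X_t)$ with fresh randomness. This defines $Q$.

Spans precede their slots. Hence, given the phase, the seeds, the masks, and all earlier pairs, $(X_t,Y_t)$ has law $\mu_t$. This law always has marginals $P_X$ and $P_Y$, so $\bX$ and $\bY$ are each i.i.d., as under $H_0$.

Attach each seed and each mask to its first time. The source is then a shift-commuting function of $\Phi$ and of an independent i.i.d.\ process. The map $\Phi\mapsto\Phi+1$ is measure-preserving and ergodic, and the product of an ergodic system with a mixing one is ergodic. Thus $Q$ is stationary and ergodic.

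\subsection{Coding scheme}\label{sec:scheme}
Fix $s\in(0,1]$. Let $j$ be the least integer with $n\le2^{5j+1}$, and put
\begin{gather*}
N=N_j,\qquad K=\lfloor n/N\rfloor-2,\qquad K_s=\lceil sK\rceil,\\
n_s=(K_s+1)N,\qquad m=2\lceil\log n\rceil+1 .
\end{gather*}
Then $K\le2^j$, both $K$ and $2^j$ are of order $n^{1/5}$, and $n_s=sn+o(n)$ with $n_s\le n$.

For any phase, the first $K+1$ complete $j$-cells $C_0,\dots,C_K$ lie in $\ii1n$. For $1\le i\le K$, let $\sigma_i$ be the level-$j$ slot of $C_i$ whose span is $C_0\cup\dots\cup C_{\min\{i,K_s\}-1}$. This span lies in $\ii1{n_s}$. These objects depend only on $\Phi\bmod N$.

Let $\bU^n$ consist of the symbols $X_t$, $t\in\ii1n$, such that $t\le n_s$ or $m\mid t$. Put $\imath_t=\log[P_{XY}(X_t,Y_t)/\Pi(X_t,Y_t)]$. The acceptance region $\cA_n$ is defined by two conditions, which involve only $(\bU^n,\bY^n)$:
\begin{itemize}
\item[(a)] $|\sum_{t=1}^v\imath_t-vI|\le n^{2/3}$ for all $v\le n_s$.
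\item[(b)] For every value of $\Phi\bmod N$, every $i\in\ii1K$, and every seed of $\sigma_i$, the resulting tag bits satisfy $\pi_{B_t}(X_t,Y_t)=0$ for some $t\in\sigma_i$ with $m\mid t$.
\end{itemize}
We show below that
\begin{equation}\label{eq:region}
P(\cA_n)\to1,\qquad Q(\cA_n)\le e^{-n(cs+\omega(s))+o(n)}.
\end{equation}
For any $\tau$, the event $P_{\bU^n\bY^n}\le e^{n\tau}Q_{\bU^n\bY^n}$ has $P$-probability at most $P(\cA_n^c)+e^{n\tau}Q(\cA_n)$. Thus~\eqref{eq:region} gives $\underline D(P_{\bU\bY}\|Q_{\bU\bY})\ge cs+\omega(s)$. We also have $a=sH$ and $b=sI$. Since $c=I$ or $\omega\equiv0$,
\[
\min\{sH,\ sh+cs+\omega(s)\}=s(h+c).
\]
Proposition~\ref{prop:ach} and monotonicity then show that~\eqref{eq:exact} is achievable, the case of a zero exponent being trivial.

\subsection{Error probability analysis}
\textit{Type-I error:} By Kolmogorov's maximal inequality, (a) fails with probability $O(n^{-1/3})$. Since $m$ is odd, each $\sigma_i$ contains at least $\lfloor2^j/m\rfloor$ multiples of $m$. Each slot is disjoint from its span. Hence (b) fails with probability at most $NK\,O(2^{65j})(1-p)^{\lfloor2^j/m\rfloor}$, which tends to zero.

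\textit{Type-II error:} Under $Q$, a tagged time almost surely satisfies $\pi_{B_t}(X_t,Y_t)>0$. So (b) forces each $\sigma_i$ to contain an untagged time. This implies the following event $\mathcal C$: for each $i\in\ii1K$, the cell $C_i$ meets an active mask of threshold at least $N\min\{i,K_s\}$.

Let $A^*$ be the largest threshold of an active mask of kind $P$ meeting $\ii1n$, or zero if there is none. Let $i_0=\lceil\sqrt K\rceil$, and take $n$ large enough that $i_0\le K_s$. The second part of~\eqref{eq:region} follows from two bounds, in which the $o(n)$ terms are deterministic:
\begin{gather}
Q\big(\text{(a)}\mid\Phi,\text{masks}\big)\le e^{-c(sn-A^*)+o(n)}\quad\text{on }\mathcal C,\label{eq:claim1}\\
\E\big[\mathbf 1_{\mathcal C}\,e^{cA^*}\big]\le e^{-n\omega(s)+o(n)}.\label{eq:claim2}
\end{gather}

\textit{Proof of~\eqref{eq:claim1}:} Put $A'=\max\{A^*,i_0N\}$. Let $\mathcal O$ be the union of the active masks which meet $\ii1n$ and have threshold above $A'$. They all have kind $\Pi$ and length above $i_0N$. Hence $\mathcal O$ is a union of at most $z=n/(i_0N)+2=O(n^{1/10})$ maximal intervals. On $\mathcal C$, every cell $C_i$ with $A'/N<i<K_s$ meets $\mathcal O$. Such a cell either lies inside $\mathcal O$ or contains one of at most $2z$ endpoints. Therefore
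\[
|\mathcal O\cap\ii1{n_s}|\ge N(K_s-1-2z)-A'\ge sn-A^*-o(n).
\]
Let $G$ be the set of $t\in\mathcal O\cap\ii1{n_s}$ with $w(t)\le i_0N$. By~\eqref{eq:sparse}, this discards only $o(n)$ times. The $\imath_t$ are bounded and $zn^{2/3}=o(n)$, so (a) implies
\[
\sum_{t\in G}\imath_t\ge I\,|\mathcal O\cap\ii1{n_s}|-o(n)\ge c(sn-A^*)-o(n).
\]
Given the phase and the masks, the pairs indexed by $G$ are i.i.d.\ with law $\Pi$. Thus $\exp(\sum_{t\in G}\imath_t)$ has conditional mean one, and Markov's inequality gives~\eqref{eq:claim1}.

\textit{Proof of~\eqref{eq:claim2}:} On $\mathcal C$, choose for each $i\in\ii{i_0}K$ a mask as in the definition of $\mathcal C$. Suppose that a mask with parameters $(L,A)$ is chosen for $u\ge1$ indices. Then $L\ge A\ge i_0N$, so $u\le L/N+2\le(1+2/i_0)L/N$. Each of these indices satisfies $A\ge N\min\{i,K_s\}\ge sNi$, so also $u\le A/(sN)$. The two monotonicity assumptions on $\omega$, used for $A/L\ge s$ and $A/L<s$ respectively, give
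\[
L\,\omega(A/L)\ge\omega(s)\min\{L,A/s\}\ge\frac{\omega(s)Nu}{1+2/i_0}.
\]
If $A^*>0$, also choose a mask of kind $P$ which attains $A^*$. We obtain a set $\mathcal F$ of at most $K+1$ active masks, all meeting $\ii1n$, whose total cost is at least $cA^*+n\omega(s)-o(n)$. Hence
\[
\mathbf 1_{\mathcal C}\,e^{cA^*}\le e^{-n\omega(s)+o(n)}\sum_{\mathcal F}\prod_{\mathsf m\in\mathcal F}e^{\cost(\mathsf m)}\mathbf 1\{\mathsf m\text{ active}\},
\]
where the sum is over all sets of at most $K+1$ masks meeting $\ii1n$. By independence and~\eqref{eq:count}, this sum has mean at most $(1+3n)^{K+1}=e^{o(n)}$. This proves~\eqref{eq:claim2}.

\subsection{Converse}
Fix $\delta>0$. Let $\mathsf m$ be a mask which covers $\ii1n$ and has threshold $A\ge\delta n$. Let $\cE(\mathsf m)$ be the event that $\mathsf m$ is active and no other active mask of threshold at least $A$ meets $\ii1n$. Since $\sum_{L\ge A}2L(n+L)L^{-5}\to0$, for large $n$ we have
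\begin{equation}\label{eq:Em}
Q(\cE(\mathsf m))\ge q(\mathsf m)/2 .
\end{equation}
This event is independent of $\Phi$, of $\bX$, and of the seeds. On it, the tagged times in $\ii1n$ form the set
\[
T=\{t\in\ii1n:w(t)>A\},
\]
and $|T|=O(n^{4/5})$ by~\eqref{eq:sparse}. On $T^c=\ii1n\setminus T$, the law $\mu_t$ is $P_{XY}$ or $\Pi$, according to the kind of $\mathsf m$.

We now fix the phase. All estimates below are uniform in it. Let $\Prob$ and $\E$ refer to the experiment in which $(X_t,Y_t)_{t\in\mathbb Z}$ is i.i.d.\ with law $P_{XY}$, and the bits $B_t$ are computed from $\bX$ and independent seeds.

\begin{lemma}\label{lem:hide}
Let $V$ be a finite-valued function of $(\bX^n,\bY^n)$, let $\cG$ be a set of its values, and fix $\gamma>0$. Suppose that, for every finite interval $W$ with $|W|>A$,
\begin{equation}\label{eq:entropy}
\Prob\big(V\in\cG,\ P(X_W|V)>e^{-\gamma|W|}\big)\le\varepsilon_n .
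\end{equation}
Then $\Delta(v)=\|P_{B_T|V=v}-\nu^T\|$ satisfies
\[
\E\big[\Delta(V)\mathbf 1\{V\in\cG\}\big]\le n\varepsilon_n+O(n^{-5}).
\]
\end{lemma}
\begin{IEEEproof}
At most $n$ slots meet $T$. We reveal $B_T$ one slot at a time. Consider a slot of level $j$ with span $W$, and let $B'$ denote the bits revealed before it. Its seed is independent of $(\bX,V,B')$. Outside an event of probability at most $n^{-6}$, we have $P(B'|V)\ge n^{-6}2^{-|T|}$. If in addition $P(X_W|V)\le e^{-\gamma|W|}$, then
\[
P(X_W|V,B')\le n^62^{|T|}e^{-\gamma|W|}\le2^{-30j}2^{-2^j}.
\]
The last step holds for all large $n$, uniformly in the slot, because $|W|>\delta n$ and $2^j\le|W|^{1/4}$. Also $2^{-30j}\le(2/A)^6$, because $A<2^{5j+1}$.

Apply Lemma~\ref{lem:ext} conditionally on $(V,B')$. The distance from the conditional law of this tag to $\nu^{2^j}$, multiplied by $\mathbf 1\{V\in\cG\}$, has mean at most $(2/A)^6+n^{-6}+\varepsilon_n$. By the triangle inequality, $\Delta(v)$ is at most the sum over the slots of the means of these distances given $V=v$.
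\end{IEEEproof}

Let $R=s(h+c)$ with $s<1$. Take $\delta<1-s$, $A=\lceil(s+\delta)n\rceil$, and $0<\gamma\le\delta h/4$. Then $2\gamma<h$ and, because $R\le sH$,
\begin{equation}\label{eq:room}
A(H-2\gamma)\ge n(R+2\gamma).
\end{equation}
Let $\mathsf m_P$ and $\mathsf m_\Pi$ be the two masks with interval $\ii1n$ and threshold $A$. Consider any code sequence of rate $R$, with message $M$, and let $\mathcal B$ be the event that it decides $H_0$. Put $V_0=(M,X_T)$ and $V_1=(V_0,Y_{T^c})$, and define
\begin{align*}
\cG_0&=\{P(V_0)\ge e^{-n(R+2\gamma)}\},\\
\cG_1&=\{P(V_0|Y_{T^c})\ge e^{-A(h-2\gamma)}\}.
\end{align*}
Since $V_0$ takes at most $e^{nR+o(n)}$ values, $\Prob(\cG_0)\to1$.

Both $(V_0,\cG_0)$ and $(V_1,\cG_1)$ satisfy~\eqref{eq:entropy} with exponentially small $\varepsilon_n$. To see this, use
\[
P(X_W|V_0)\le\frac{P(X_W)}{P(V_0)},\quad P(X_W|V_1)\le\frac{P(X_W|Y_{T^c})}{P(V_0|Y_{T^c})}.
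\]
The negative logarithm of each numerator is a sum of $|W|$ independent bounded terms. Their means equal $H$ in the first case and are at least $h$ in the second. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n)}$ the numerators are at most $e^{-|W|(H-\gamma)}$ and $e^{-|W|(h-\gamma)}$. The claim follows from $|W|>A$ and~\eqref{eq:room}. Let $\Delta_0$ and $\Delta_1$ be the corresponding distances in Lemma~\ref{lem:hide}.

Let $\beta_P$ and $\beta_\Pi$ be the $Q$-probabilities of $\mathcal B$ given the phase and given $\cE(\mathsf m_P)$ or $\cE(\mathsf m_\Pi)$, respectively. In both cases, $Y_T$ is drawn from $\prod_{t\in T}\pi_{B_t}(\cdot|X_t)$. By~\eqref{eq:mix}, if $B_T$ had conditional law $\nu^T$ given $V_1$, then $Y_T$ would have the same conditional law as under $H_0$.

\textit{Mask of kind $P$:} Here $(V_1,B_T)$ has the same law as under $\Prob$. Given $V_1=v$, the probability of $\mathcal B$ is therefore at least $\Prob(\mathcal B|v)-\Delta_1(v)$. By Lemma~\ref{lem:hide},
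\begin{equation}\label{eq:bP}
\beta_P\ge\Prob(\mathcal B\cap\cG_1)-o(1).
\end{equation}

\textit{Mask of kind $\Pi$:} Here $(V_0,B_T)$ has the same law as under $\Prob$, and $Y_{T^c}$ is independent of it. Hence
\[
\beta_\Pi\ge\sum_{v_0,y}P(v_0)P(y)\big(\Prob(\mathcal B|v_0,y)-\Delta_0(v_0)\big)^+ .
\]
On $\cG_0\setminus\cG_1$, we have
\[
\frac{P(v_0,y)}{P(v_0)P(y)}\le e^{n(R+2\gamma)-A(h-2\gamma)}\le e^{n(cs+4\gamma)}.
\]
Restricting the sum to this set, and using Lemma~\ref{lem:hide} and $\Prob(\cG_0)\to1$, we get
\begin{equation}\label{eq:bPi}
e^{n(cs+4\gamma)}\beta_\Pi\ge\Prob(\mathcal B\setminus\cG_1)-o(1).
\end{equation}

The right sides of~\eqref{eq:bP} and~\eqref{eq:bPi} add up to $1-\alpha_n-o(1)$. The events $\cE(\mathsf m_P)$ and $\cE(\mathsf m_\Pi)$ are disjoint. Averaging over the phase and using~\eqref{eq:Em} gives
\[
\beta_n\ge\frac{1-\alpha_n-o(1)}2\min\big\{q(\mathsf m_P),\,q(\mathsf m_\Pi)e^{-n(cs+4\gamma)}\big\}.
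\]
Thus $\theta^+(R)\le\omega(s+\delta)+\max\{c(s+\delta),cs+4\gamma\}$. Letting $\gamma$ and $\delta$ tend to zero proves~\eqref{eq:exact} for $R<h+c$.

\subsection{Large rates and divergence rate}
Take the mask $\mathsf m$ of kind $P$ with interval $\ii1L$ and $A=L=\lceil(1+\delta)n\rceil$. Its cost is $dL$. Let $V=(\bX^n,Y_{T^c})$. An interval $W$ with $|W|>A$ has at least $\delta|W|/(1+\delta)$ elements outside $\ii1n$. So~\eqref{eq:entropy} holds with $\cG$ the whole space, $\varepsilon_n=0$, and $\gamma=\frac{\delta}{1+\delta}\log(1/\max P_X)$. By Lemma~\ref{lem:hide} and~\eqref{eq:Em}, the law $\tilde Q$ of $(\bX^n,\bY^n)$ given $\cE(\mathsf m)$ satisfies
\begin{equation}\label{eq:central}
\|\tilde Q-P^n\|=O(n^{-5}),\qquad Q^n\ge\tfrac12L^{-5}e^{-dL}\tilde Q .
\end{equation}
Hence $\theta^+(R)\le(1+\delta)d$ at every rate. Letting $\delta\to0$ completes the proof of~\eqref{eq:exact}.

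It remains to check the divergence rate. Let $\Lambda_n=\log(P^n/Q^n)$. We have $P^n(\tilde Q<P^n/2)\le2\|\tilde Q-P^n\|$. So~\eqref{eq:central} gives $\Lambda_n\le(1+\delta)dn+O(\log n)$ outside a set of $P$-probability $O(n^{-5})$.

We also have $\Lambda_n\le O(n^5)$ everywhere. Indeed, with probability at least $1/2$, all levels $j$ in $\ii1n$ satisfy $2^j<2n$, and then all spans are shorter than $64n^5$. For the mask of kind $P$ with interval $\ii1L$ and $A=L=64n^5$, the set $T$ is then empty, so~\eqref{eq:Em} gives $Q^n\ge e^{-O(n^5)}P^n$.

These two bounds show that the upper limit of $\Lambda_n/n$ is at most $d$, both in probability and in expectation. The matching lower limit in probability follows from~\eqref{eq:region} with $s=1$, and in expectation it then follows from~\eqref{eq:neg}. This proves Theorem~\ref{th:erg}.

\section{Examples}\label{sec:ex}
\subsection{i.i.d.\ sources}
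The block-i.i.d.\ pair of Theorem~\ref{th:block} is an i.i.d.\ pair on the alphabets $\cX^{k+\ell}$ and $\cY^{k+\ell}$. Passing to these alphabets multiplies all rates and exponents by $k+\ell$, and $\Psi$ is homogeneous of degree one. Hence, over i.i.d.\ pairs on large alphabets, $\theta(R)/\Psi$ comes arbitrarily close to one. This includes pairs whose divergence exceeds $I(X;Y)>0$, which cannot occur in testing against independence, conditional independence, or dependence.

\subsection{Independent sources under $H_0$}
Let $P_{XY}=P_XP_Y$, and let $Q$ be the alternative of Theorem~\ref{th:erg} with $\omega(s)=ds$. Then $\theta(R)=dR/H$ for $R\le H$. For any auxiliary source we have $b=0$, and Proposition~\ref{prop:ach} forces $\underline D(P_{\bU\bY}\|Q_{\bU\bY})\le da/H$. The exponent~\eqref{eq:ADM} is thus at most
\[
\max_{a\ge0}\min\{R-a,\,da/H\}=\frac{dR}{H+d}.
\]
So, even with the best multi-letter $\bU$, it falls short of the optimum by a factor of at least $1+d/H$, which can be arbitrarily large.

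For this source, condition (a) is void, and the region $\cA_n$ with $s=1$ uses only $o(n)$ symbols of $\bY^n$. The exponent $d$, which requires rate $H(X)$ from $\bX$ to $\bY$, is therefore achievable at zero rate in the opposite direction.

\subsection{A non-concave error exponent}
For i.i.d.\ sources, time sharing makes $\theta$ concave. Let the alphabets be binary and $0<\tau<\log2$. Corollary~\ref{cor:all} provides a stationary and ergodic pair with
\[
\theta(R)=\max\{\tau,\min\{R,\log2\}\}.
\]
Both marginal processes are fair coin flips. An arbitrarily small rate gives the exponent $\tau$, additional rate is useless up to $R=\tau$, and the exponent then grows linearly. At $R=\tau$, time sharing would predict $\tau(2-\tau/\log2)$, which is nearly twice the true value when $\tau$ is small.

\section{Conclusion}
We determined the worst-case DHT exponent for every i.i.d.\ null with full support on finite alphabets and every positive divergence rate of the alternative. It is achieved by truncation, followed by binning when $d<I(X;Y)$. The converse~\eqref{eq:tradeoff} shows that a trade-off between binning and decision errors, which~\cite{ADM} found for one scheme, applies to all schemes for suitable sources. We also characterized the finite rate-exponent functions of stationary and ergodic sources. Two questions remain open here: the worst-case exponent for a null with memory, and the set of all rate-exponent functions compatible with a fixed correlated null.

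\end{document}
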